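# A central limit theorem and exact learning curves for Ising models with a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ising models whose coupling matrix has bounded operator norm and whose Glauber dynamics has a dimension-free spectral gap. The couplings need not be random, weak, dense or sparse. When the mean local fields are bounded, we prove that a linear statistic is nearly Gaussian whenever it is weakly correlated with every single spin. For zero external field we use this to compute the reconstruction error of local estimators with smooth, strictly convex costs. The number of observations is proportional to the number of spins and lies above an explicit threshold. Each estimator returns a multiple of the true couplings, an essentially sparse distortion, and noise. At a given multiple, the noise is minimal precisely for quadratic costs. If the spin under study is weakly correlated with every other spin, the distortion vanishes and the replica formulae of Bachschmid-Romano and Opper are exact for the individual network.

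## 1. Introduction

Ising models are routinely fitted to neural recordings and to biological sequences [2]. Since the likelihood is intractable, one usually inverts the correlation matrix, or minimises a local cost such as the pseudo-likelihood for each spin separately. One would like to know the error of these methods when the number $M$ of observations is comparable to the number $N$ of spins.

Bachschmid-Romano and Opper [1] computed this error by the replica method (see also [3]). They found that a quadratic cost outperforms the pseudo-likelihood. Their calculation postulates Gaussian cavity fields, as expected in dense random networks, and they suggest that it may also approximate realistic ones. An extension to sparse, tree-like networks rests on a further ansatz [4].

Rigorous learning curves are known for covariates with Gaussian or independent coordinates [5, 6]. General universality theorems take a central limit theorem for projections of the data as a hypothesis [7]. For Ising data, such limit theorems are available in the naive mean field regime [8] and, by using the disorder, for the Sherrington–Kirkpatrick (SK) model [9]. There are also bounds that require separate estimates of two- and three-point functions [10]. For deterministic couplings, the replica free energy has been proved under delocalisation conditions and $\|J\|<1/2$ [11].

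We will show that, for couplings of bounded norm, a spectral gap can replace all assumptions on the disorder and the graph. The main step is a perturbative estimate at high *frequency* of an auxiliary dynamics. The gap lets us continue this estimate analytically to zero frequency, so that no expansion in the coupling strength is needed.

Section 2 describes the models and Section 3 proves the central limit theorem. Sections 4 and 5 derive the learning curves. Section 6 identifies the bias and the optimal cost. Section 7 recovers the formulae of [1], and Section 8 compares with maximum likelihood. Three technical lemmas are proved in the appendices.

## 2. Ising models with a spectral gap

Let $\sigma=(\sigma_0,\dots,\sigma_{N-1})\in\{\pm1\}^N$ have distribution
$$P(\sigma)\propto\exp\left(\tfrac12\sigma^\top J\sigma+H\cdot\sigma\right),$$
where $J$ is symmetric with zero diagonal. The temperature is absorbed in $J$ and $H$. We write $h=H+J\sigma$ for the local fields and $C$ for the covariance matrix. The discrete derivative is $\partial_jf=\frac12(f|_{\sigma_j=1}-f|_{\sigma_j=-1})$.

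We use $|\cdot|$ for Euclidean and Frobenius norms, $|\cdot|_p$ for $\ell^p$ norms, $\|\cdot\|$ for operator norms and $\|\cdot\|_p$ for $L^p$ norms. Throughout we assume that, for some $K$ independent of $N$,
$$\|J\|\le K,\qquad \max_i|\mathbb Eh_i|\le K,\qquad \operatorname{Var}f\le K\,\mathbb E\sum_j(\partial_jf)^2\quad\text{for all }f.\tag{G}$$
The second condition is automatic for $H=0$. The third holds if Glauber dynamics with unit update rates has gap at least $1/K$. For $H=0$, examples include:

- every $J$ whose spectrum has width at most a constant less than one [12];
- ferromagnets of bounded norm and bounded susceptibility, such as lattice models above the critical temperature [13];
- with probability tending to one, the SK model at any $\beta<1$, by the recent preprint [14].

Constants in $\lesssim$ depend only on $K$ and on other quantities held fixed. Applying (G) inductively to powers of a linear statistic, and then to a quadratic form, gives
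$$\|u\cdot(\sigma-\mathbb E\sigma)\|_p\lesssim|u|,\qquad \operatorname{Var}(\sigma^\top T\sigma)\lesssim|T|^2\quad(\text{the latter for }H=0).\tag{1}$$

We use the Hubbard–Stratonovich representation, as in [15]. Put $A=J+(K+1)I$ and $\varphi=H+A\sigma+A^{1/2}\omega$, where $\omega$ is an independent standard Gaussian vector. Given $\varphi$, the spins are independent with means $\tanh\varphi_i$. The density $e^{-U}$ of $\varphi$ satisfies
$$\nabla^2U=A^{-1}-D,\qquad D=\operatorname{diag}(D_i),\quad D_i=\operatorname{sech}^2\varphi_i .$$
Both $A^{-1}$ and $D$ lie between $0$ and $I$, so $\|\nabla^2U\|\le1$.

**Lemma 1.** *For $p=2,4$ we have $\|F(\varphi)-\mathbb EF\|_p\lesssim\|\,|\nabla F|\,\|_p$. Moreover $\mathbb ED_i\gtrsim1$, $\mathbb ED_iD_j\gtrsim1$, and $\mathbb ED\preceq C\preceq KI$.*

*Proof.* Let $\bar F=\mathbb E[F|\sigma]$. Flipping spin $k$ changes $\bar F$ by $\operatorname{Cov}(F,\ell_k|\sigma)$, where
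$$\ell_k=\exp\left(-2\sigma_k(A^{1/2}\omega)_k-2A_{kk}\right).$$
The conditional covariance matrix of the $\ell_k$ has entries $e^{4\sigma_k\sigma_lA_{kl}}-1$. Expanding in Schur powers bounds its norm by $e^{4\|A\|}$. Hence
$$\sum_k(\partial_k\bar F)^2\lesssim\operatorname{Var}(F|\sigma)\le\|A\|\,\mathbb E[|\nabla F|^2\,|\,\sigma].$$
Together with (G) this proves the case $p=2$. Applying that case to $(F-\mathbb EF)^2$ and using Cauchy–Schwarz gives $p=4$. The remaining claims follow from $\mathbb E\varphi_i^2\lesssim1$, from $\operatorname{Cov}(\sigma|\varphi)=D$ and from (G). ∎

## 3. Cavity approach I: a central limit theorem

Small coefficients do not make a linear statistic Gaussian: a local field of the SK model is a mixture of two Gaussians. The appropriate Lindeberg condition concerns the covariances with the spins.

**Theorem 1.** *Assume (G). There is $\theta=\theta(K)>0$ with the following property. Let $\xi=u\cdot(\sigma-\mathbb E\sigma)$ and $X_l=b_l\cdot(\sigma-\mathbb E\sigma)$ for $l\le k$, with $|u|,|b_l|\le1$. Put $\delta=\max_j|\operatorname{Cov}(\xi,\sigma_j)|$. If $|\nabla\psi(x)|$ and $|\nabla^2\psi(x)|$ are at most $1+|x|$, then*
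$$\Big|\mathbb E[\xi\,\psi(X)]-\sum_{l\le k}\operatorname{Cov}(\xi,X_l)\,\mathbb E\frac{\partial\psi}{\partial x_l}(X)\Big|\le c(K,k)\,\delta^\theta .\tag{2}$$
*In particular, every centred linear statistic $\xi$ of variance one satisfies*
$$W_1\big(\xi,\mathcal N(0,1)\big)\le c(K)\max_j|\operatorname{Cov}(\xi,\sigma_j)|^{\theta}.$$

The pairwise form of the interaction matters. The measure proportional to $\exp\cos(N^{-1/2}\sum_i\sigma_i)$ has a dimension-free gap, but its magnetisation is not Gaussian.

*Proof.* We bound the fluctuations of a Stein kernel, in the spirit of the Helffer–Sjöstrand representation and second order Poincaré inequalities [16].

**Step 1: the kernel.** Let $L=-\Delta+\nabla U\cdot\nabla$. By Lemma 1 it has a spectral gap of at least some $\gamma=\gamma(K)\in(0,1]$. Write $\tilde\varphi=\varphi-\mathbb E\varphi$, $p=Cu$, and
$$v=\nabla L^{-1}(A^{-1}u\cdot\tilde\varphi).$$
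The variable $A^{-1}u\cdot\tilde\varphi$ equals $\xi$ plus noise independent of $\sigma$. Also $\partial_{\varphi_j}\mathbb E[f|\varphi]=D_j\,\mathbb E[\partial_jf|\varphi]$. Integration by parts therefore gives
$$\mathbb E[\xi f(\sigma)]=\mathbb E\sum_jD_jv_j\,\partial_jf(\sigma).\tag{3}$$
We claim that, for all $b$,
$$\|b\cdot(Dv-p)\|_2\lesssim|b|\,\delta^\theta.\tag{4}$$

Taking $b$ to be a coordinate vector shows that $\|D_jv_j\|_2\lesssim\delta^\theta$. For $f=\psi(X)$, Taylor's formula gives
$$\partial_jf=\sum_lb_{lj}\frac{\partial\psi}{\partial x_l}(X)+O\Big((1+|X|)\sum_lb_{lj}^2\Big).$$
Thus (3) and (4) imply (2). The Wasserstein bound follows by Stein's method with $X=\xi$, since $|u|\lesssim1$ by Lemma 1. It remains to prove (4).

**Step 2: a holomorphic family of kernels.** Let $\mathsf E$ be the spectral resolution of $L$. Define a positive, real symmetric, matrix-valued measure on $[\gamma,\infty)$ by
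$$\Omega_{ij}(ds)=s\,\langle\tilde\varphi_i,\mathsf E(ds)\tilde\varphi_j\rangle .$$
Integration by parts gives
$$\int\Omega(ds)=I,\qquad\int s\,\Omega(ds)=\mathbb E\nabla^2U\preceq I.$$
For $\operatorname{Re}\zeta\ge-\gamma/2$ put $G(\zeta)=\int(\zeta+s)^{-1}\Omega(ds)$. For a complex unit vector $a$, the probability measure $a^*\Omega a$ gives mass at least $1/2$ to $[\gamma,2]$. Hence
$$\operatorname{Re}a^*Ga\gtrsim(1+|\zeta|)^{-2},\qquad\text{and so}\qquad\|G^{-1}\|\lesssim(1+|\zeta|)^2 .$$

Define $\Theta(\zeta)=\zeta I+A^{-1}-G(\zeta)^{-1}$. Given $a$, put $m=Ga$ and $d(s)=(\zeta+s)^{-1}a-m$. Using $\int\Omega(ds)\,d(s)=0$, we find
$$0\le\operatorname{Re}\int(\zeta+s)\,d(s)^*\Omega(ds)\,d(s)=\operatorname{Re}m^*\Theta m-m^*(\mathbb ED)m .$$
Therefore $\|\Theta^{-1}\|\lesssim1$. We may now define
$$m(\zeta)=\Theta^{-1}p,\qquad a(\zeta)=G^{-1}m(\zeta),\qquad v(\zeta)=\nabla(\zeta+L)^{-1}\big(a(\zeta)\cdot\tilde\varphi\big).$$
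Then $\mathbb Ev(\zeta)=Ga=m$. The map $\zeta\mapsto v(\zeta)$ is holomorphic with values in $L^2$, and
$$\mathbb E|v(\zeta)|^2=\int|\zeta+s|^{-2}a^*\Omega(ds)a\lesssim(1+|\zeta|)^4 .\tag{5}$$
At $\zeta=0$ we have $G=\operatorname{Cov}\varphi=A+ACA$, so $\Theta G=CA$. Thus $a(0)=A^{-1}u$, and $v(0)$ is the field of Step 1.

**Step 3: high frequency.** Let $\operatorname{Re}\zeta=\zeta_0>3$, and let $R=(\zeta+L)^{-1}$ act componentwise. For a vector field $f$ with Jacobian $\nabla f$, set
$$\|f\|_*=\big(\mathbb E|f|_4^4\big)^{1/4},\qquad[f]=\big(\mathbb E\operatorname{Tr}(\nabla f\,\nabla f^*)^2\big)^{1/4}.$$
These satisfy
$$\|f-\mathbb Ef\|_*\lesssim[f],\qquad \max\big([Df],[(\nabla^2U)f]\big)\le[f]+\|f\|_*,\qquad[Rf]\le\frac{[f]}{\zeta_0-1}.\tag{6}$$
The first inequality is Lemma 1 summed over components, because $\sum_j|\nabla f_j|^4\le\operatorname{Tr}(\nabla f\nabla f^*)^2$. In the second, differentiating $D$ produces a *diagonal* matrix with entries bounded by $|f_j|$. This is where the pairwise interaction is used. For the third, write $R=\int_0^\infty e^{-\zeta t}e^{-tL}dt$. The diffusion generated by $-L$ preserves the law of $\varphi$, and the Jacobian of its flow has norm at most $e^t$.

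Differentiating the resolvent equation gives
$$v=a/\zeta-R\big((\nabla^2U)v\big).\tag{7}$$
The flow bound shows that $v$ is bounded. The right side of (7) is a contraction both in the supremum norm and in $C_b^1$, so $[v]<\infty$. Taking means in (7) gives $\mathbb E[Dv]=\Theta m=p$. Consequently
$$m=(\mathbb ED)^{-1}\big(p-\mathbb E[D(v-m)]\big),\qquad\text{and so}\qquad\|v\|_*\lesssim|p|_4+[v].$$
By (6) and (7), $[v]\lesssim([v]+|p|_4)/(\zeta_0-1)$. Fix $\zeta_0=\zeta_0(K)$ large enough to absorb $[v]$. Then $[Dv]\lesssim|p|_4\lesssim\delta^{1/2}$, and Lemma 1 yields
$$\|b\cdot(Dv(\zeta)-p)\|_2\lesssim|b|\,\delta^{1/2}\qquad(\operatorname{Re}\zeta=\zeta_0).$$

**Step 4: continuation.** By (5), the function $e^{\zeta^2}\,b\cdot(Dv(\zeta)-p)$ has $L^2$ norm $\lesssim|b|$ on the strip $-\gamma/2\le\operatorname{Re}\zeta\le\zeta_0$. The three lines theorem, applied at $\zeta=0$, gives (4) with $\theta=\gamma/(4\zeta_0+2\gamma)$. ∎

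**Corollary 1.** *Along a sequence of models satisfying (G), let $\xi$ and $X$ be finite lists of centred linear statistics whose coefficient vectors have bounded length. Suppose that $\max_j|\operatorname{Cov}(\xi,\sigma_j)|\to0$ and $\operatorname{Cov}(\xi,X)\to0$. Then in every joint weak limit $\xi$ is Gaussian and independent of $X$.*

*Proof.* By taking linear combinations we may assume that $\xi$ is scalar. Apply (2) to $e^{i(s\xi+t\cdot X)}$. Moments converge by (1), so the limiting characteristic function solves $\partial_s\phi=-s\operatorname{Var}(\xi)\,\phi$. ∎

## 4. Local learning

From now on $H=0$, $N\to\infty$ and $M/N\to\alpha\in(0,\infty)$. We estimate the couplings $J_0=(J_{0j})_{j\ge1}$ of an arbitrary spin, labelled $0$. Put
$$z=\sigma_0(\sigma_1,\dots,\sigma_{N-1}),\qquad S=\mathbb Ezz^\top,\qquad t=J_0\cdot z=\sigma_0h_0 .$$
Thus $S$ is $C$ with row and column $0$ deleted. Given independent observations $z^1,\dots,z^M$, the estimator and its reconstruction error are
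$$\hat W=\arg\min_w\frac1M\sum_k\Phi(w\cdot z^k),\qquad\varepsilon=|\hat W-J_0|^2 .$$

We call $\Phi$ *admissible* if it is $C^4$ and bounded below, $\Phi'(0)<0$, $\Phi''>0$, and its derivatives of orders two to four are bounded. Examples are the pseudo-likelihood $\log(1+e^{-2y})$ and the quadratic costs $(y-\eta)^2/2$ with $\eta>0$.

Given the other spins, each value of $\sigma_0$ has probability at least $\frac12e^{-2|h_0|}$. With (1) and Lemma 1 this implies
$$\mathbb E(w\cdot z)_-^2\gtrsim|w|^2,\qquad\|w\cdot z\|_4\lesssim|w|,\tag{8}$$
where $y_-=\max(-y,0)$. Let $Z$ be an independent standard Gaussian variable and define
$$1/\alpha_N=\min_w\mathbb E(w\cdot z+Z)_-^2 .$$
By (8), $2\le\alpha_N\lesssim1$. Our condition on the sample size is
$$\alpha>\limsup\alpha_N,\qquad\text{or}\qquad\alpha>1\ \text{ and }\ \inf\Phi''>0.\tag{S}$$

The learning curve is determined by a convex problem that involves no data:
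$$\text{minimise }\ \mathbb E\,\Phi(w\cdot z+rZ+e)\quad\text{over } w,\ r\ge0,\ e=e(z,Z),\quad\text{subject to }\|e\|_2\le r/\sqrt\alpha .\tag{9}$$
Problems of this kind were used for Gaussian covariates in [17]. For $x>0$, let $g_x(s)$ be the solution $g$ of $g=\Phi'(s-xg)$. Writing $s=w\cdot z+rZ$, consider for $\lambda\ge0$ the equations
$$\mathbb E[z\,g_x(s)]+\lambda Sw=0,\qquad\alpha x\big(\mathbb Eg_x'(s)+\lambda\big)=1,\qquad r^2=\alpha x^2\,\mathbb Eg_x(s)^2 .\tag{10}$$

**Lemma 2** (Appendix A).

*(a) Under (S) and for large $N$, problem (9) has a unique minimiser $(w,r,e)$. There is $x$ such that $e=-xg_x(s)$ and (10) holds with $\lambda=0$. The numbers $|w|,r,1/r,x,1/x$ are bounded.*

*(b) Under (S), feasible triples whose objective is close to the minimum are close in norm to the minimiser, uniformly in large $N$.*

*(c) Fix $\alpha>0$ and $\lambda\ge0$. Suppose that bounded $(\bar w,\bar r,\bar x)$ solve (10) up to $o(1)$, and put $\bar e=-\bar xg_{\bar x}(\bar s)$. Then $(\bar w,\bar r,\bar e)$ is within $o(1)$ of the feasible set. For every bounded feasible sequence $(w,r,e)$,*
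$$\mathbb E\Phi(\bar s+\bar e)\le\mathbb E\Phi(s+e)+\lambda\|s\|_2^2+o(1).$$

The only property of $z$ used in this lemma is (8).

## 5. The learning curve

**Theorem 2.** *Assume (G), $H=0$ and (S), and let $\Phi$ be admissible. Let $(w,r,e)$ minimise (9). With probability tending to one, $\hat W$ exists and is unique. For deterministic vectors $b$ and symmetric matrices $T$ with $|b|$ and $\|T\|$ bounded,*
$$b\cdot(\hat W-w)\to0,\qquad(\hat W-w)^\top T(\hat W-w)-\frac{r^2}N\operatorname{Tr}(TS^{-1})\to0\tag{11}$$
*in probability. In particular*
$$\boxed{\ \varepsilon=|w-J_0|^2+r^2\,\frac1N\operatorname{Tr}C^{-1}+o_P(1).\ }\tag{12}$$
*The threshold in (S) is sharp for the pseudo-likelihood. If instead $\alpha<\liminf\alpha_N$, the probability that a minimiser exists in any fixed ball tends to zero.*

The field $w\cdot z$ need not be Gaussian. A similar splitting into a non-Gaussian mean and Gaussian noise appears for other data models in [18].

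The proof needs two lemmas. Let $\hat W_\lambda$ minimise the cost with the added penalty $\lambda w^\top Sw/2$.

**Lemma 3** (Appendix B). *Fix $\alpha,\lambda>0$ and put $\bar w=\mathbb E\hat W_\lambda$. There are $\bar r,\bar x$ such that $(\bar w,\bar r,\bar x)$ is bounded and solves (10) up to $o(1)$. The limits (11) hold for $\hat W_\lambda,\bar w,\bar r$. The expected unpenalised cost of $\hat W_\lambda$ is $\mathbb E\Phi(\bar s+\bar e)+o(1)$.*

**Lemma 4** (Appendix C). *For $\alpha>1$ there is $c>0$ such that, with probability tending to one, $\sum_{k\in\mathcal K}z^k(z^k)^\top\succeq cMI$ for every set $\mathcal K$ of at least $(1-c)M$ observations.*

*Proof of Theorem 2.* By Lemmas 3 and 2(c), the triple $(\bar w,\bar r,\bar e)$ is nearly feasible, and its objective exceeds the minimum by at most $O(\lambda)+o(1)$. Lemma 2(b) gives
$$\lim_{\lambda\to0}\limsup_N\big(|\bar w-w|+|\bar r-r|\big)=0 .$$
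In particular, with probability tending to one, $\hat W_\lambda$ lies in a ball whose radius does not depend on small $\lambda$.

Symmetrisation and contraction give
$$\mathbb E\sup_{|b|\le1}\frac1M\sum_k|b\cdot z^k|\lesssim1.\tag{13}$$
Hence, with probability arbitrarily close to one, for each $b$ in a fixed ball all but $cM$ of the numbers $b\cdot z^k$ lie in a fixed interval. By Lemma 4, the unpenalised cost is then uniformly strongly convex on that ball. Its gradient at $\hat W_\lambda$ is $O(\lambda)$, so it has a unique minimiser within $O(\lambda)$ of $\hat W_\lambda$. Letting $\lambda\to0$ proves (11). Eigenvalue interlacing gives $\operatorname{Tr}S^{-1}=\operatorname{Tr}C^{-1}+O(1)$, and (12) follows.

Now let $\alpha<\liminf\alpha_N$ and let $\Phi$ be the pseudo-likelihood. Take the bounded vector $w$ that defines $\alpha_N$, with $r=1$ and $e=s_-+c$. For small $c>0$ this triple is feasible, and $s+e\ge c$. Large multiples of it have arbitrarily small objective. By Lemmas 2(c) and 3, the infimum of the training cost tends to zero in probability. By (13), the infimum over a fixed ball stays bounded away from zero in probability. ∎

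## 6. The bias and the optimal local cost function

Define the *gain* of the estimator as
$$\rho=\alpha\,\mathbb Ee=-\frac{\mathbb Eg_x(s)}{\mathbb Eg'_x(s)}.$$

**Theorem 3.** *Assume (G), $H=0$ and (S), and let $\Phi$ be admissible.*

*(a) For every $\epsilon>0$ there is $k$ such that, for all large $N$, the vector $w-\rho J_0$ is within $\epsilon$ of a vector with at most $k$ nonzero entries.*

*(b) We have*
$$r^2\ge\rho^2\,\frac{(C^{-1})_{00}}{\alpha-1},\tag{14}$$
*with equality if and only if $\Phi$ is quadratic.*

The quadratic cost has gain $\eta/(C^{-1})_{00}$, so it realises every positive gain. Thus, apart from the distortion of boundedly many couplings, least squares is the best admissible local method in *every* zero-field network satisfying (G).

For Gaussian covariates, proportionality of the mean estimate goes back to Brillinger and to Li and Duan [19]. Optimality of least squares for Gaussian mixtures is shown in [20].

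*Proof.* (a) Let $p\in\mathbb R^N$ have bounded length, with $p_0=0$ and $|p|_\infty\to0$. Put $u=C^{-1}p$ and $\xi=u\cdot\sigma$. Suppose that $b$ is bounded, that $\psi(0),\psi',\psi''$ are bounded, and that $\mathbb E[z\,\psi(b\cdot z)]=0$.

We can write $\sigma_0\psi(b\cdot z)$ as a smooth function of two linear statistics:
$$\sigma_0\psi(b\cdot z)=\psi_{\rm odd}(b\cdot\sigma)+\sin(\pi\sigma_0/2)\,\psi_{\rm even}(b\cdot\sigma).$$
Computing its covariance with $\xi$ directly, and also by Theorem 1, gives
$$u_0\,\mathbb E\psi(b\cdot z)=(b\cdot p)\,\mathbb E\psi'(b\cdot z)+o(1).$$

First take $b=J_0$ and $\psi=1-\tanh$. This is allowed because $\tanh h_0$ is the conditional mean of $\sigma_0$. For the same reason $\mathbb E\psi=\mathbb E\operatorname{sech}^2t=-\mathbb E\psi'\gtrsim1$. Hence $u_0=-J_0\cdot p+o(1)$.

Next take $b=w$ and $\psi(y)=\mathbb Eg_x(y+rZ)$, which is allowed by (10). This gives $w\cdot p=-\rho u_0+o(1)$. Therefore $(w-\rho J_0)\cdot p\to0$.

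Let $p$ consist of those entries of $w-\rho J_0$ whose modulus is at most $\delta_N$. We conclude that $|p|\to0$ for every sequence $\delta_N\to0$. Since $|w-\rho J_0|$ is bounded, this proves (a).

(b) Let $1^\perp$ be the component of the constant $1$ orthogonal to the coordinates of $z$. It is $\sigma_0$ times the residual of the linear regression of $\sigma_0$ on the other spins, so $\|1^\perp\|_2^2=1/(C^{-1})_{00}$. By (10) and Gaussian integration by parts,
$$\mathbb E[ez]=0,\qquad\mathbb E[eZ]=-r/\alpha,\qquad\mathbb E[e1^\perp]=\rho/\alpha,\qquad\mathbb Ee^2=r^2/\alpha .$$
Bessel's inequality for the orthogonal pair $Z,1^\perp$ is exactly (14). Equality forces $e$ to be affine in $Z$. Since $r>0$, the function $g_x$ is then affine, and so is $\Phi'$. Conversely, for quadratic $\Phi$ the variable $e$ lies in the span of $1,Z,z$ and is orthogonal to $z$, which gives equality. ∎

## 7. Cavity approach II: weakly correlated spins

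A condition on one row of $C$ reduces (10) to three scalar equations.

**Theorem 4.** *Assume (G), $H=0$, $\max_{j\ne0}|C_{0j}|\to0$ and $\mathbb Et\to V>0$. Then $t$ converges in law to $t_\infty\sim\mathcal N(V,V)$, and*
$$1/\alpha_N\to\min_{a\in\mathbb R}\mathbb E(at_\infty+Z)_-^2 .$$
*If $\Phi$ is admissible and (S) holds, then*
$$\varepsilon=(1-\rho)^2|J_0|^2+r^2\,\frac1N\operatorname{Tr}C^{-1}+o_P(1).\tag{15}$$
*Here $(\rho,r,x)$ is the unique solution with $r,x>0$ of*
$$\rho=-\alpha x\,\mathbb Eg_x(s),\qquad\alpha x\,\mathbb Eg_x'(s)=1,\qquad r^2=\alpha x^2\,\mathbb Eg_x(s)^2,\tag{16}$$
*where $s\sim\mathcal N(\rho V,\rho^2V+r^2)$.*

With $R=\rho V$ and $q=\rho^2V+r^2$, these are the reconstruction error and the saddle point equations of [1], with $\beta$ absorbed in the couplings.

*Proof.* **The cavity field.** Choose $\delta_N\to0$ with $\max_{j\neq0}|C_{0j}|=o(\delta_N)$. Regress $h_0$ on $\sigma_0$. As long as the residual has covariance of modulus above $\delta_N$ with some spin, add that spin to the regression. Each step lowers the residual variance by at least $\delta_N^2$, so there are $O(\delta_N^{-2})$ steps. We obtain
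$$h_0=\kappa\sigma_0+Y+\xi,$$
where $Y$ is a combination of the added spins and $\xi$ is the final residual. The coefficient vectors are bounded by Lemma 1, so $\mathbb E\sigma_0Y\to0$.

Pass to a weak limit. By Corollary 1, $\xi\sim\mathcal N(0,v)$ is independent of $(\sigma_0,Y)$. Neither $h_0$ nor $Y$ involves $\sigma_0$, so $\mathbb E[\sigma_0|h_0,Y]=\tanh h_0$, and this identity survives in the limit. It says that the measure
$$e^{-\tau h_0}P(\sigma_0=\tau,dY,dh_0)=e^{-\tau Y-\kappa+v/2}\,P(\sigma_0=\tau,dY)\;\mathcal N\big(Y+\tau(\kappa-v),v\big)(dh_0)$$
is the same for $\tau=1$ and $\tau=-1$. Hence $\kappa=v$ and $\mathbb E[\sigma_0|Y]=\tanh Y$. Then $\mathbb E[Y\tanh Y]=\mathbb E\sigma_0Y=0$, so $Y=0$ and $\kappa=V$.

Thus $\xi_0=h_0-V\sigma_0$ satisfies $\max_j|\operatorname{Cov}(\xi_0,\sigma_j)|\to0$, and $t=V+\sigma_0\xi_0$ converges in law to $t_\infty$.

**Reduction to one dimension.** Let $b\in\mathbb R^{N-1}$ be any sequence of unit vectors. Write $b\cdot\sigma=a_0\sigma_0+a_1\xi_0+X$, with $X$ uncorrelated with $\sigma_0$ and $\xi_0$. By Corollary 1, in any weak limit $\xi_0$ is independent of $(\sigma_0,X)$. By the symmetry of $\xi_0$, so is $t$. In the limit, therefore,
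$$\mathbb E[b\cdot z\,|\,t]=a_1t+(a_0-a_1V).$$
Both $b\cdot z$ and $t$ are orthogonal to the positive variable $1-\tanh t$, so the constant term vanishes. Since $b$ was arbitrary, for Lipschitz $\psi$ we obtain
$$\mathbb E[t_\infty\psi(t_\infty)]=0\quad\Longrightarrow\quad\big|\mathbb E[z\,\psi(t)]\big|\to0.\tag{17}$$

Let $a$ minimise $\mathbb E(at_\infty+Z)_-^2$. By (17), the convex function defining $\alpha_N$ has gradient $o(1)$ at $aJ_0$. Its minimisers are bounded, so the limit of $\alpha_N$ follows.

Finally, apply Lemma 2 with the scalar $t_\infty$ in place of $z$. Gaussian integration by parts turns (10) into (16). Part (a) gives a solution, and part (c) shows that every solution is the unique minimiser. By (17), the triple $(\rho J_0,r,x)$ solves the original equations (10) with $\lambda=0$ up to $o(1)$. Parts (c) and (b) show that it is within $o(1)$ of the minimiser of (9). Now (15) follows from (12). ∎

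Applying (17) to $\psi(t)=1-t/(1+V)$ identifies $1^\perp$ and gives $(C^{-1})_{00}\to1+V$. Put $\Gamma=(1+V)N^{-1}\operatorname{Tr}C^{-1}$. By (14) and (15), every admissible cost satisfying (S) has
$$\varepsilon\ge\frac{\Gamma|J_0|^2}{(\alpha-1)|J_0|^2+\Gamma}-o_P(1),$$
and a suitably scaled quadratic cost attains this bound. This proves the optimality claim of [1] under the hypotheses of Theorem 4.

For the SK model at $\beta<1$, Theorem 1.3 of [21] bounds the disorder average of $|((1+\beta^2)I-J)C-I|^2$ by a constant. By exchangeability, column $0$ of this matrix tends to zero. The off-diagonal entries of the Wigner resolvent $((1+\beta^2)I-J)^{-1}$ are uniformly small. Given the gap [14], Theorem 4 therefore applies with $V=\beta^2$.

## 8. Comparison with maximum likelihood

For fixed $N$ and $M\to\infty$, the maximum likelihood estimator has asymptotic covariance $\mathcal I^{-1}/M$. The Fisher information is $\mathcal I_{ij,kl}=\operatorname{Cov}(\sigma_i\sigma_j,\sigma_k\sigma_l)$, indexed by pairs $i<j$ and $k<l$.

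**Theorem 5.** *Assume (G) and $H=0$. Then*
$$\frac1{N^2}\sum_{i<j}\Big|(\mathcal I^{-1})_{ij,ij}-(C^{-1})_{ii}(C^{-1})_{jj}\Big|\to0 .$$

For all but $o(N)$ spins $i$, the classical error of maximum likelihood is therefore $(C^{-1})_{ii}N^{-1}\operatorname{Tr}C^{-1}/\alpha$ to leading order. By (12) and (14), the noise of least squares at unit gain is the same expression with $\alpha-1$ in place of $\alpha$.

*Proof.* Let $\kappa_4$ be the fourth cumulant tensor and let $\sigma'$ be an independent copy of $\sigma$. Expanding the square gives
$$|\kappa_4|^2=\mathbb E(\sigma\cdot\sigma')^4-6\,\mathbb E(\sigma^\top C\sigma)^2+3(\operatorname{Tr}C^2)^2+6\operatorname{Tr}C^4 .$$
By (1), $|C\sigma'|_\infty/\sqrt N\to0$ in probability. Theorem 1 with $u=\sigma'/\sqrt N$, together with (1), gives
$$\mathbb E(\sigma\cdot\sigma')^4=3\,\mathbb E(\sigma^\top C\sigma)^2+o(N^2).$$
Also $\mathbb E(\sigma^\top C\sigma)^2=(\operatorname{Tr}C^2)^2+O(N)$. Hence $|\kappa_4|=o(N)$.

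It follows that $|\mathcal I-\mathcal G|=o(N)$, where $\mathcal G_{ij,kl}=C_{ik}C_{jl}+C_{il}C_{jk}$. The matrix $\mathcal G$ is the compression of $T\mapsto CTC$ to symmetric matrices with zero diagonal, so it is bounded below. The same holds for $\mathcal I$ by Lemma 1, since
$$\operatorname{Var}\Big(\sum_{i<j}T_{ij}\sigma_i\sigma_j\,\Big|\,\varphi\Big)\ge\sum_{i<j}T_{ij}^2D_iD_j .$$
Thus $|\mathcal I^{-1}-\mathcal G^{-1}|=o(N)$. By the Schur complement formula, $\mathcal G^{-1}$ differs from the compression of $T\mapsto C^{-1}TC^{-1}$ by a bounded matrix of rank at most $N$. That compression has diagonal entries $(C^{-1})_{ii}(C^{-1})_{jj}+(C^{-1})_{ij}^2$, and the last terms sum to $O(N)$. ∎

## 9. Discussion and outlook

Within the class (G), the Gaussian cavity assumption of [1] follows from weak pair correlations, and no random ensemble is needed. When strong correlations are present, the learning curve is given by (9) and (12). They can distort boundedly many couplings per spin, but the quadratic cost still has the least noise at a given gain.

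The results do not cover spin glass phases, where the gap closes. We have not optimised the exponent $\theta$. Theorem 5 takes $M\to\infty$ first, so it does not settle the conjecture of [1] on the equivalence of mean field and maximum likelihood estimators at finite $\alpha$.

## Appendix A. The variational problem

We prove Lemma 2.

**Boundedness.** Consider a feasible triple with $y=s+e$ and $\mathbb E\Phi(y)\le\Phi(0)+1$. Put $\ell=\|s\|_2$, which is comparable to $|w|+r$. We have $\|y\|_2\ge(1-\alpha^{-1/2})\ell$, and this bounds $\ell$ when $\inf\Phi''>0$.

Otherwise $\alpha>\limsup\alpha_N$. Since $\Phi'(0)<0$, we have $\mathbb Ey_-\lesssim1$, and interpolation gives $\|y_-\|_{4/3}\lesssim\ell^{1/2}$. From $s_-\le y_-+|e|$ and $r\le\sqrt{\alpha_N}\,\|s_-\|_2$ we get
$$\big(1-\sqrt{\alpha_N/\alpha}\big)\|s_-\|_2^2\le\mathbb E[s_-y_-]\lesssim\ell^{3/2}.$$
Jensen's inequality and (8) give $\|s_-\|_2\gtrsim|w|$. Hence $\|s_-\|_2\gtrsim\ell$, and $\ell\lesssim1$. A minimiser therefore exists by weak compactness.

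**(a)** Put $g=\Phi'(y)$ at a minimiser. Suppose that $\|g\|_2\to0$ along a subsequence. Then $y$ converges in probability to a zero $y_0>0$ of $\Phi'$. It follows that $(1-\alpha^{-1/2})r\le\mathbb E[Zy]\to0$. Thus $w\cdot z\to y_0$ in probability, which contradicts (8). So $\|g\|_2\gtrsim1$.

The optimality conditions on the feasible cone are
$$\mathbb E[gz]=0,\qquad\mathbb E[gZ]\ge\|g\|_2/\sqrt\alpha,\qquad r\,\mathbb E[gZ]+\mathbb E[ge]=0 .$$
The second excludes $r=0$. Equality in Cauchy–Schwarz then gives $\mathbb E[gZ]=\|g\|_2/\sqrt\alpha$ and $e=-xg$, where $x=r/(\sqrt\alpha\|g\|_2)$. Thus $g=g_x(s)$, and Gaussian integration by parts yields (10). The formula for $x$ bounds it above, and $\alpha x\,\mathbb Eg_x'=1$ bounds it below. Hence $r\gtrsim1$. Uniqueness follows from (b).

**(b)** For another feasible triple, the excess objective equals
$$\mathbb E\big[\Phi(y')-\Phi(y)-\Phi'(y)(y'-y)\big]+\big(\mathbb E[ge']+r'\|g\|_2/\sqrt\alpha\big).$$
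Both terms are nonnegative. If the first is small, then $y'-y$ is small in probability, and hence in $L^{4/3}$. Put $d=g/(\sqrt\alpha\|g\|_2)$, so that $e=-rd$. Up to a constant, the second term bounds $\|e'+r'd\|_2^2$. Therefore
$$(w'-w)\cdot z+(r'-r)(Z-d)$$
is small in $L^{4/3}$. Pairing it with $Z$ shows that $r'-r$ is small, because $|\mathbb E[Zd]|\le\alpha^{-1/2}<1$. Pairing it with $(w'-w)\cdot z$ shows that $w'-w$ is small. Then $\|e'-e\|_2$ is small as well.

**(c)** The third equation in (10) gives near feasibility, and the second bounds $\bar x$ below. With $\bar g=\Phi'(\bar s+\bar e)=g_{\bar x}(\bar s)$, the equations give
$$\mathbb E[\bar g(s-\bar s)]=-\lambda\,\mathbb E[\bar s(s-\bar s)]+\frac{\bar r(r-\bar r)}{\alpha\bar x}+o(1),$$
$$\mathbb E[\bar g(e-\bar e)]\ge-\frac{\bar r(r-\bar r)}{\alpha\bar x}-o(1).$$
Add these, and use the convexity of $\Phi$ and the inequality $\bar s(s-\bar s)\le s^2$. ∎

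## Appendix B. Leaving out one observation

We prove Lemma 3 by the leave-one-out method of [5]. Change coordinates so that $S=I$; then $|z|^2\lesssim N$. Write $X\prec a_N$ if $\|X\|_p\lesssim N^\epsilon a_N$ for all $p$ and all $\epsilon>0$. The matrix Chernoff bound gives $\|M^{-1}\sum_kz^k(z^k)^\top\|\prec1$.

**One observation.** Write $W=\hat W_\lambda$, and let $W^k$ be the minimiser with term $k$ omitted. Both are deterministically bounded. Let $Q$ and $Q_k$ be the inverse Hessians of the respective costs at their minimisers. Put
$$x_k=\frac{(z^k)^\top Q_kz^k}M,\qquad g_k=g_{x_k}(W^k\cdot z^k),\qquad\Delta=-\frac{g_k}MQ_kz^k .$$
By (1), $b\cdot\Delta\prec N^{-1}$ for unit vectors $b$ independent of $z^k$. The definition of $g_k$ cancels the leading terms in the gradient of the full cost at $W^k+\Delta$. What remains is
$$M^{-1}\sum_{l\ne k}z^l\,O\big((z^l\cdot\Delta)^2\big),$$
which has length $\prec N^{-1}$. Strong convexity gives
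$$|W-W^k-\Delta|\prec N^{-1}.\tag{18}$$

**Concentration.** Put $d=W-\bar w$. For bounded deterministic $b$ and symmetric $T$, omitting an observation changes each of
$$b\cdot d,\qquad d^\top Td,\qquad M^{-1}\operatorname{Tr}(TQ)\tag{19}$$
by $\prec N^{-1}$. For the first two quantities this follows from (18).

For the third, $Q^{-1}-Q_k^{-1}$ is a rank one matrix plus
$$\mathcal E=M^{-1}\sum_{l\ne k}\big(\Phi''(W\cdot z^l)-\Phi''(W^k\cdot z^l)\big)z^l(z^l)^\top,\qquad\|\mathcal E\|\prec N^{-1/2}.$$
The rank one term, the second order resolvent term and the Taylor remainder of $\Phi''$ each contribute $\prec N^{-1}$. The remaining linear term has the form $b'\cdot(W-W^k)$, where $b'$ is independent of $z^k$ and $|b'|\prec1$. It is therefore also $\prec N^{-1}$.

By Burkholder's inequality, the quantities (19) deviate from their means by $\prec N^{-1/2}$. Denote these means by $0$, $q_T$ and $x_T$, and put $\bar r^2=q_I$ and $\bar x=x_I$. By (1),
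$$(z^k)^\top TQ_kz^k/M=x_T+o_P(1).$$

**Gaussian noise.** Condition on the observations other than $k$, and put $d^k=W^k-\bar w$. The variables $d^k\cdot z^k$ and $Td^k\cdot z^k$ are $\sigma_0$ times linear statistics of the $k$th configuration. By the concentration of $b\cdot d$, the covariances of these statistics with all spins are simultaneously $\prec N^{-1/2}$. The same holds for their covariances with any given deterministic linear statistic with bounded coefficients.

Corollary 1 shows that the pair is asymptotically centred Gaussian and independent of $(\sigma_0,\bar w\cdot z^k,b\cdot z^k)$. Multiplication by $\sigma_0$ preserves this property. The first member has variance $\bar r^2+o(1)$, and the covariance of the two is $q_T+o(1)$.

**The equations.** Write $g=g_{\bar x}(\bar s)$ and $g'=g_{\bar x}'(\bar s)$. Pair the stationarity condition
$$M^{-1}\sum_k\Phi'(W\cdot z^k)z^k+\lambda W=0$$
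with $b$ and with $Td$, and take expectations. By (18), $\Phi'(W\cdot z^k)=g_k+o_P(1)$ and $Td\cdot z^k=Td^k\cdot z^k-g_kx_T+o_P(1)$. The moment bounds above justify taking expectations, and we obtain
$$b\cdot(\mathbb E[zg]+\lambda\bar w)=o(1),\qquad q_T(\mathbb Eg'+\lambda)=x_T\,\mathbb Eg^2+o(1).$$
Next expand $\operatorname{Tr}T=\operatorname{Tr}(TQQ^{-1})$. The Sherman–Morrison formula and the identity $g'=\Phi''/(1+\bar x\Phi'')$ give
$$x_T(\mathbb Eg'+\lambda)=M^{-1}\operatorname{Tr}T+o(1).$$
Since $b$ is arbitrary, the case $T=I$ gives (10) up to $o(1)$. For general $T$ we get $q_T=\bar r^2N^{-1}\operatorname{Tr}T+o(1)$, which proves (11). The statement about the cost follows from $W\cdot z^k=W^k\cdot z^k-x_kg_k$, valid up to an error $\prec N^{-1/2}$. ∎

## Appendix C. The smallest eigenvalue

We prove Lemma 4 by the barrier method, with the regularising shifts of [22]. Again take $S=I$, and put $n=N-1$. Fix $\alpha'\in(1,\alpha)$, choose $m$ with $\alpha'/(m+4)>1/m$, and let $\epsilon$ be small.

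We add the matrices $zz^\top$ one at a time to a sum $\Sigma$. We maintain a number $\ell$ such that $G=(\Sigma-\ell I)^{-1}$ is positive definite and $\operatorname{Tr}G$ never increases. Initially $\Sigma=0$ and $\ell=-n/m$, so $\operatorname{Tr}G=m$.

Before each addition, lower $\ell$ in unit steps until $\operatorname{Tr}G^2\le\epsilon$. Each such step reduces $\operatorname{Tr}G$ by at least $\epsilon/(1+m)$, so there are boundedly many in total. Then add $zz^\top$ and raise $\ell$ by
$$d=\frac{\min(q,\epsilon^{-1/4})}{m+3}\,\mathbf 1\{z^\top Gz\le m+1\},\qquad q=\frac{z^\top G^2z}{\operatorname{Tr}G^2}.$$
If $d>0$, the addition lowers the trace by at least $q\operatorname{Tr}G^2/(m+2)$. Since $d\|G\|\le\epsilon^{1/4}$, the shift preserves positivity and raises the trace by at most $d\operatorname{Tr}G^2/(1-\epsilon^{1/4})$. For small $\epsilon$ the trace therefore does not increase.

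Conditionally on the past, (1) gives $\mathbb Eq=1$, $\mathbb Eq^2\lesssim1$ and $P(z^\top Gz>m+1)\lesssim\epsilon$. Hence $\mathbb Ed\ge1/(m+4)$ for small $\epsilon$. By Azuma's inequality, after $\lceil\alpha'n\rceil$ additions we have $\ell\ge c_1n$ with probability at least $1-e^{-c_2n}$. For small enough $c$, a union bound over the subsets of size $\lceil(1-c)M\rceil$ completes the proof. ∎
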